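\documentclass[a4paper,12pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}

\def\R{\mathbb{R}}
\def\Ri{\mathbb{R}\cup\{+\infty\}}
\def\N{\mathbb{N}}
\def\eps{\varepsilon}
\def\G{\mathcal{G}}
\def\dH{\dim_{\mathrm H}}

\begin{document}

\title{Existence and multiplicity of the perturbed minima of parametric optimization problems at every parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the usual spaces of continuous, Lipschitz or smooth perturbations, we show that a generically perturbed parametric minimization problem is solvable at every parameter. We give sharp bounds for the number of solutions and for the dimension of the set where there are several. The parameter space is any metric space if the perturbation may depend on the parameter, and any $\sigma$-compact one if it may not.

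The method also yields a new result in Ste\v{c}kin theory.
\end{abstract}

\section{Introduction}\label{sec:intro}

Topalova and Zlateva \cite{TZ}, continuing \cite{SimultOptim}, applied the perturbation scheme of Deville, Godefroy and Zizler \cite{DGZ} to a parameterized minimization problem. They proved that after a generic perturbation the problem is well-posed on a residual set of parameters, which can be made to contain a given countable set. A residual set may have measure zero, and outside it their theorem does not even provide a solution. Here we describe what happens at all the parameters.

We first fix the setting. Throughout, $(X,d)$ is a complete metric space and $(P,\mu)$ is a metric space, not necessarily complete or separable. We write $B_r(x)$ for a closed ball, and $B_r(A):=\bigcup_{a\in A}B_r(a)$. For a proper and bounded below $h:X\to\Ri$ put
$$
\Omega_h(\eps):=\{x:\ h(x)\le\inf h+\eps\},\quad S(h):=\Omega_h(0),\quad (h)_\eps(x):=\inf_{B_\eps(x)}h.
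$$
We are given a family $(f_p)_{p\in P}$ of proper, lower semicontinuous and bounded below functions on $X$, which is \emph{uniformly epi-continuous} in the sense of \cite{TZ}:
\begin{gather}
\forall p,\,x,\,\eps>0\ \ \exists\delta>0\ \ \forall q\in B_\delta(p)\ \ \exists x_q\in B_\eps(x):\ \ f_q(x_q)\le f_p(x)+\eps,\label{eq:c1}\\
\forall p,\,\eps>0\ \ \exists\delta>0\ \ \forall q\in B_\delta(p):\ \ f_q\ge (f_p)_\eps-\eps\ \text{ on }X.\label{eq:c2}
\end{gather}

Let $BUC(X)$ be the space of bounded uniformly continuous functions with the norm $\|\cdot\|_\infty$. Let $\G$ be a convex cone of functions $g:P\times X\to\R$ with a complete translation invariant metric $\rho$, and write $g_p:=g(p,\cdot)$. We call $\G$ \emph{admissible} if
\begin{itemize}
\item[(i)] each $g_p$ belongs to $BUC(X)$;
\item[(ii)] each map $p\mapsto g_p$ is continuous from $P$ to $BUC(X)$;
\item[(iii)] for each $p$ there is $c(p)$ with $\|g_p-g'_p\|_\infty\le c(p)\rho(g,g')$ for all $g,g'\in\G$.
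\end{itemize}
These are the first three axioms of a perturbation space in \cite{TZ}, with (iii) written in the form in which it is used there. The last axiom is:
\begin{itemize}
\item[(iv)] for all $p\in P$ and $\eps>0$, those $g$ for which $\Omega_{f_p+g_p}(\delta)$ has diameter less than $\eps$ for some $\delta>0$ are dense in $\G$.
\end{itemize}
Theorem~1.2 of \cite{TZ} assumes (i)--(iv) and that $P$ is complete and separable. Given a countable dense $W\subset P$, it states that for generic $g$ the function $f_p+g_p$ attains a strong minimum for all $p$ in a dense $G_\delta$ set containing $W$, and that this minimum depends continuously on $p$.

Our conclusions are false under (iv) alone, see Example~\ref{ex:iv}. We replace (iv) by a stronger condition, which does not involve $f$.

\begin{dfn}\label{def:bump}
A Banach space $Y\subset BUC(X)$ with $\|\cdot\|_\infty\le\|\cdot\|_Y$ is a \emph{bump space} if for each $r>0$ there are $s\in(0,r)$ and $L>0$ with the following property. For each nonempty finite $F\subset X$ there is $b^F\in Y$ such that
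$$
\|b^F\|_Y\le L,\quad 0\le b^F\le1,\quad b^F=1\text{ on }B_s(F),\quad b^F=0\text{ outside }B_r(F).
$$
\end{dfn}

The \emph{standard} bump spaces are $BUC(X)$, the bounded Lipschitz functions and, when $X$ is a Banach space with a Lipschitz $C^1$ bump, the bounded Lipschitz $C^1$ functions; see Lemma~\ref{lem:standard}. Both $Y$, whose elements do not depend on $p$, and the space $C_b(P,Y)$ of bounded continuous maps with the supremum norm are admissible. If $Z$ is one of these two spaces, we say that $\G$ \emph{contains} $Z$ when $Z\subset\G$ and $\rho(z,0)\le \mathrm{const}\,\|z\|_Z$ on $Z$. Rescaling the norm of $Y$, we take this constant to be $1$.

For $k\in\N\cup\{\infty\}$ we call $h$ \emph{$k$-well-posed} if each of its minimizing sequences has a convergent subsequence and $S(h)$ has at most $k$ points (no restriction if $k=\infty$). For lower semicontinuous $h$, the case $k=1$ means that $h$ attains a strong minimum. The case $k=\infty$ is the well-posedness modulus compact used in \cite{pertOrl,GZZ}, and it implies that $S(h)$ is nonempty and compact. Put
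$$
P^k_g:=\{p\in P:\ f_p+g_p\text{ is $k$-well-posed}\}.
$$

One of our statements uses a quantitative form of \eqref{eq:c2}. For $\alpha\in(0,1]$, a family $(h_p)_{p\in P}$ is \emph{$\alpha$-H\"older} if for each compact $K\subset P$ there is $C>0$ such that
\begin{equation}\label{eq:holder}
h_q\ge(h_p)_\eps-\eps\quad\text{whenever } p,q\in K\text{ and }\eps>C\mu(p,q)^\alpha.
\end{equation}
This holds if $|h_p-h_q|\le C\mu(p,q)^\alpha$, and it also allows constraint sets that move with $p$. We write $\dim$ for the covering dimension, with $\dim\varnothing=-1$, and $\dH$ for the Hausdorff dimension. A set $Z\subset\G$ is \emph{porous} if for some $\kappa>0$ each ball of radius $t>0$ contains a ball of radius $\kappa t$ that misses $Z$. A countable union of porous sets is \emph{$\sigma$-porous}.

The main result is the following.

\begin{thm}\label{thm:main}
Let $X$, $P$ and $(f_p)_{p\in P}$ be as above, and let $\G$ be an admissible space containing a bump space $Y$. Let $K\subset P$ be $\sigma$-compact and let $m$ be a $\sigma$-finite Borel measure on $P$.

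Then there is a dense $G_\delta$ set $G\subset\G$ such that for each $g\in G$:
\begin{itemize}
\item[\emph{(a)}] $K\subset P^\infty_g$;
\item[\emph{(b)}] $m(K\setminus P^1_g)=0$;
\item[\emph{(c)}] if $\dH K<\infty$ and $(f_p+g'_p)_{p\in P}$ is $\alpha$-H\"older for a dense set of $g'\in\G$, then
$$
\dH(K\setminus P^k_g)\le\dH K-k\alpha,\quad\forall k\in\N,
$$
where a negative right hand side means that $K\subset P^k_g$.
\end{itemize}
Suppose that $\G$ contains $C_b(P,Y)$, and let $W_k$, $k\in\N$, be $F_\sigma$ subsets of $P$ with $\dim W_k\le k-1$. Then $G$ can be chosen so that also:
\begin{itemize}
\item[\emph{(d)}] $P^\infty_g=P$, the set $P^1_g$ is dense in $P$, and $W_k\subset P^k_g$ for all $k\in\N$;
\item[\emph{(e)}] if $\dim P=n<\infty$, then $P^{n+1}_g=P$ and
$$
\dim(P\setminus P^k_g)\le n-k,\quad k=1,\dots,n.
$$
\end{itemize}
Under the respective assumptions, the perturbations that violate \emph{(a)}, \emph{(d)} or \emph{(e)} form a $\sigma$-porous set.

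Finally, for every $g\in\G$ all the sets $P^k_g$ are $G_\delta$, and
\begin{equation}\label{eq:stab}
\forall p\in P^\infty_g\ \ \forall\eps>0\ \ \exists\delta>0\ \ \forall q\in B_\delta(p):\quad \Omega_{f_q+g_q}(\delta)\subset B_\eps(S(f_p+g_p)).
\end{equation}
On $P^1_g$ the strong minimum $x_{p,g}$ and the values $f_p(x_{p,g})$ and $g_p(x_{p,g})$ are continuous in $p$.
\end{thm}

For spaces containing a bump space, \cite[Theorem~1.2]{TZ} is the case of (b) in which $K=W$ is countable and $m$ is the counting measure on $W$. Part (d) needs neither separability nor completeness of $P$, and it replaces the countable set by any zero-dimensional $F_\sigma$ set. For perturbations that do not depend on the parameter we obtain the following.

\begin{cor}\label{cor:fixed}
Let $P$ be complete and separable, let $W\subset P$ be countable, and let $m$ be a $\sigma$-finite Borel measure on $P$. Let $Y$ be a standard bump space. Then for all $g$ in a dense $G_\delta$ subset of $Y$:
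\begin{itemize}
\item[\emph{(1)}] $f_p+g$ attains a strong minimum for all $p$ in a dense $G_\delta$ set which contains $W$ and has $m$-null complement;
\item[\emph{(2)}] if $P$ is $\sigma$-compact, then $f_p+g$ attains its minimum for every $p\in P$;
\item[\emph{(3)}] if $P=\R^n$ and $(f_p)$ is $1$-H\"older, then every $f_p+g$ has at most $n+1$ minimizers, and the parameters without a strong minimum form a set of Hausdorff dimension at most $n-1$.
\end{itemize}
\end{cor}

In the next example all assumptions of \cite[Theorem~1.2]{TZ} hold, while each of (a), (b) and (c) fails on an open set of perturbations.

\begin{ex}\label{ex:iv}
Let $A_n\subset(0,1)$ be compact nowhere dense sets whose union $A$ has Lebesgue measure $1$, and let $(e_j)$ be the unit vectors of $\ell_2$. The set
$$
X:=([0,1]\times\{0\})\cup\bigcup_{n,j\in\N}(A_n\times\{e_j/n\})
$$
is closed in $\R\times\ell_2$. Let $P:=[1/3,2/3]$ and $f_p(u,z):=(u-p)^2$. Let $\G$ consist of the functions $g^t(u,z):=-2tu$, $t\in\R$, with $\rho(g^t,g^{t'}):=|t-t'|$. Up to a constant, $f_p+g^t$ equals $(u-p-t)^2$. It attains a strong minimum when $p+t\notin A$, so \emph{(iv)} holds. Its set of minimizers is not compact when $p+t\in A$. Thus $P^\infty_{g^t}$ is Lebesgue null for all $|t|\le1/3$.
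\end{ex}

Part (d) does require perturbations that depend on $p$. Take $P=\R$ with the discrete metric, $X=\{0,1\}$, $f_p(0)=0$ and $f_p(1)=p$. For each $g:X\to\R$ the isolated point $g(0)-g(1)$ is not in $P^1_g$, so this set is not dense. The restrictions on $K$ and $W_k$, and both dimension bounds, are also optimal.

\begin{prop}\label{pro:sharp}
\emph{(1)} Let $P$ be complete and separable, and let $K\subset P$ be an analytic set not contained in a $\sigma$-compact one. Then there is a uniformly epi-continuous family on $X=\N$ such that for each $g\in BUC(X)$ some $f_p+g$, $p\in K$, has no minimizer.

\emph{(2)} Let $\alpha\in(0,1]$, $k\in\N$ and $k\alpha\le\gamma<\infty$. Then there are a compact $P$ with $\dH P=\gamma$ and an $\alpha$-H\"older family on $X=\{0,\dots,k\}$ such that for each $g:X\to[-\frac12,\frac12]$ the set $P\setminus P^k_g$ is nonempty and has Hausdorff dimension at least $\gamma-k\alpha$.

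\emph{(3)} Let $W$ be an $F_\sigma$ subset of a metric space $P$, with $\dim W\ge n\ge k\ge1$. Then there is a uniformly epi-continuous family on $X=\{0,\dots,k\}$ such that $\dim(W\setminus P^k_g)\ge n-k$ for each continuous $g:P\times X\to[-\frac12,\frac12]$.
\end{prop}

Let us compare this with other earlier work. The parametric variational principles of Georgiev \cite{pando2}, Vesel\'y \cite{vesely}, and Deville and Proch\'azka \cite{dev-pro} give a minimizer at every parameter, but they rest on convexity. Bernard and Contreras \cite[Theorem~5]{BC} treat a finite dimensional affine family $A$ of continuous affine functions on a compact convex set. They show that after one generic linear perturbation all the sets of minimizers have dimension at most $\dim A$. This is the closest precursor known to us of the bound $n+1$ in Corollary~\ref{cor:fixed}, where $X$ need not be compact and the dependence on $p$ need not be affine. Part (d) is a variational counterpart of the theorems of Michael \cite{Michael} and Choban \cite{Choban} on upper semicontinuous selections with compact values, respectively with at most $n+1$ values, and we borrow their use of locally finite covers. For a single function, $\sigma$-porosity of the exceptional set is due to Deville and Revalski \cite{DR}; see \cite{GZZ} for a recent version with compact sets of minimizers.

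The method applies to best approximation as well. Let $(E,\|\cdot\|)$ be a real Banach space and let $\mathcal N_0$ be the set of its equivalent norms, with $\rho(\nu,\nu'):=\sup_{\|x\|\le1}|\nu(x)-\nu'(x)|$. It is open in the complete space of bounded seminorms \cite[Lemma~5.1]{TZ}, so it is a Baire space.

\begin{thm}\label{thm:stech}
Let $M$ be a nonempty closed subset of a Banach space $E$, and let $K\subset E$ be $\sigma$-compact. Then for each $\nu$ in a dense $G_\delta$ subset of $\mathcal N_0$ there is a $G_\delta$ set $V\supset K$ such that the problem
$$
\min_{x\in M}\nu(p-x)
$$
is $\infty$-well-posed for all $p\in V$. If $M$ is convex, the same holds with $1$-well-posedness, and then the metric projection onto $M$ is single valued and continuous on $V$.
\end{thm}

In \cite[Theorem~1.6]{TZ}, which is related to an earlier result of Georgiev \cite[Theorem~4.11]{Pando-st}, the space $E$ is separable, $M$ is convex and bounded, and $K$ is countable. In a separable space our $K$ may contain a dense linear subspace and carry a given Borel probability measure.

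Section~\ref{sec:epic} collects the consequences of uniform epi-continuity. Section~\ref{sec:perturb} contains a variational principle that is uniform over a set of parameters, and Section~\ref{sec:ties} estimates the set of parameters with several minimizers. Theorem~\ref{thm:main}, Corollary~\ref{cor:fixed} and Proposition~\ref{pro:sharp} are proved in Section~\ref{sec:mpr}, and Theorem~\ref{thm:stech} in Section~\ref{sec:stech}.

\section{Epi-continuity}\label{sec:epic}

This section extends the stability arguments of \cite[Sections~3 and~4]{TZ} from strong minima to $k$-well-posed problems.

\begin{prop}\label{pro:epic}
Let $\G$ be admissible and $g\in\G$. Then $(f_p+g_p)_{p\in P}$ is uniformly epi-continuous, and the assertions in the last paragraph of Theorem~\ref{thm:main} hold.
\end{prop}

We measure the failure of $k$-well-posedness by
$$
\omega_k(h):=\inf\{r>0:\ \Omega_h(\delta)\subset B_r(F)\text{ for some $\delta>0$ and finite $F$, }|F|\le k\},
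$$
where $\inf\varnothing=\infty$.

\begin{lem}\label{lem:omega}
A proper, lower semicontinuous and bounded below function $h$ on $X$ is $k$-well-posed if and only if $\omega_k(h)=0$. In that case $S(h)$ is nonempty and compact, and
\begin{equation}\label{eq:shrink}
\forall\eps>0\ \exists\delta>0:\quad\Omega_h(\delta)\subset B_\eps(S(h)).
\end{equation}
\end{lem}
\begin{proof}
Let $\omega_k(h)=0$. Each minimizing sequence is totally bounded, so it has a convergent subsequence. If $k<\infty$, then $S(h)$ is covered by $k$ balls of arbitrarily small radius, so it has at most $k$ points.

Conversely, let $h$ be $k$-well-posed. By lower semicontinuity the cluster points of minimizing sequences lie in $S(h)$. Hence $S(h)$ is nonempty and compact, and \eqref{eq:shrink} holds. This gives $\omega_k(h)=0$.
\end{proof}

\begin{lem}\label{lem:epic}
Let $(h_p)_{p\in P}$ be a uniformly epi-continuous family of proper and bounded below functions, and let $p\in P$.
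\begin{itemize}
\item[\emph{(1)}] For each $\eps>0$ there is $\delta>0$ such that for all $q\in B_\delta(p)$ and all $u:X\to[-\delta,\delta]$,
$$
|\inf h_q-\inf h_p|\le\eps\quad\text{and}\quad\Omega_{h_q+u}(\delta)\subset B_\eps(\Omega_{h_p}(\eps)).
$$
\item[\emph{(2)}] If $\omega_k(h_p)<r$, then there is $\delta>0$ such that $\omega_k(h_q+u)<r$ for all $q\in B_\delta(p)$ and all $u:X\to[-\delta,\delta]$.
\item[\emph{(3)}] For all $s,\eta>0$ there is $a\in X$ such that $B_s(a)$ meets $\Omega_{h_q}(\eta)$ for all $q$ near $p$.
\end{itemize}
\end{lem}
\begin{proof}
(1) Put $\eta:=\eps/7$ and fix $x\in\Omega_{h_p}(\eta)$. Take $\delta\in(0,\eta]$ which works in \eqref{eq:c1} and \eqref{eq:c2} for $p$, $x$ and $\eta$. For $q\in B_\delta(p)$ we get
$$
\inf h_p-\eta\le\inf h_q\le\inf h_p+2\eta.
$$
If $y\in\Omega_{h_q+u}(\delta)$, then $h_q(y)\le\inf h_q+3\delta\le\inf h_p+5\eta$. By \eqref{eq:c2}, $(h_p)_\eta(y)\le\inf h_p+6\eta$, so $B_\eta(y)$ meets $\Omega_{h_p}(7\eta)$.

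(2) There are $r'<r$, $\eps\in(0,r-r')$ and a finite $F$ with $|F|\le k$ such that $\Omega_{h_p}(\eps)\subset B_{r'}(F)$. By (1), $\Omega_{h_q+u}(\delta)\subset B_{r'+\eps}(F)$.

(3) Take $a\in\Omega_{h_p}(\eta/3)$. For $q$ near $p$, \eqref{eq:c1} and (1) give $x_q\in B_s(a)$ with $h_q(x_q)\le\inf h_p+2\eta/3\le\inf h_q+\eta$.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Proposition~\ref{pro:epic}}}]
Put $h_p:=f_p+g_p$. The first assertion is proved as in \cite[Proposition~4.2]{TZ}. Given $p$ and $\eps$, by (i) and (ii) there is $\eta\in(0,\eps/2]$ such that
\begin{equation}\label{eq:gcont}
|g_q(y)-g_p(x)|\le\eps/2\quad\text{whenever }\mu(p,q)\le\eta\text{ and }d(x,y)\le\eta.
\end{equation}
So \eqref{eq:c1} and \eqref{eq:c2} for $(f_p)$, taken with $\eta$ and some $\delta\le\eta$, imply the same conditions for $(h_p)$ with $\eps$ and $\delta$.

By Lemma~\ref{lem:omega}, $P^k_g=\bigcap_j\{p:\ \omega_k(h_p)<1/j\}$, and these sets are open by Lemma~\ref{lem:epic}(2). Property \eqref{eq:stab} follows from \eqref{eq:shrink} and Lemma~\ref{lem:epic}(1). It implies that $x_{p,g}$ is continuous on $P^1_g$. Then $g_p(x_{p,g})$ is continuous by \eqref{eq:gcont}, and $f_p(x_{p,g})=\inf h_p-g_p(x_{p,g})$ is continuous by Lemma~\ref{lem:epic}(1).
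\end{proof}

\section{Perturbation method}\label{sec:perturb}

The scheme of \cite{DGZ} subtracts a bump centered at one almost minimizer. We subtract a single function which serves a whole set of parameters. Its norm is bounded independently of the number of almost minimizers involved.

The constant in (iii) may be unbounded, so we work on the sets
$$
Q_N:=\{p\in P:\ \|g_p-g'_p\|_\infty\le N\rho(g,g')\text{ for all }g,g'\in\G\},\quad N\in\N.
$$
They are closed by (ii), and they cover $P$ by (iii).

\begin{thm}[\textbf{Variational Principle}]\label{thm:VP}
Let $\G$ be admissible and let $Y$ be a bump space. Let $A\subset Q_N$ be nonempty and closed, and let $k\in\N\cup\{\infty\}$. Assume one of the following:
\begin{itemize}
\item[\emph{(I)}] $\G$ contains $Y$, the set $A$ is compact, and $k=\infty$;
\item[\emph{(II)}] $\G$ contains $C_b(P,Y)$, and either $k=\infty$ or $\dim A\le k-1$.
\end{itemize}
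Let $r>0$ and let $L$ be as in Definition~\ref{def:bump}. Then for all $g\in\G$ and $\beta>0$ there are $g'\in B_{L\beta}(g)$ and finite sets $F_p\subset X$ with $|F_p|\le k$ such that
\begin{equation}\label{eq:VP}
\Omega_{f_p+g''_p}(\beta/4)\subset B_r(F_p),\quad\forall p\in A,\ \forall g''\in B_{\beta/(8N)}(g').
\end{equation}
In case \emph{(I)} the set $F_p$ does not depend on $p$.

Consequently, the set $\{g\in\G:\ A\not\subset P^k_g\}$ is $\sigma$-porous.
\end{thm}

The proof uses an elementary estimate.

\begin{lem}\label{lem:trap}
Let $h$ be proper and bounded below, let $\beta>0$, and let $b:X\to[0,1]$ equal $1$ at some point of $\Omega_h(\beta/4)$. If $\|u\|_\infty\le\beta/8$, then $b>0$ on $\Omega_{h-\beta b+u}(\beta/4)$.
\end{lem}
\begin{proof}
At the given point, $h-\beta b+u\le\inf h-5\beta/8$. At each zero of $b$, $h-\beta b+u\ge\inf h-\beta/8$. The two bounds differ by $\beta/2$.
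\end{proof}

We also need Dowker's theorem \cite[Section~7.2]{Eng}: each open cover of a metric space of dimension at most $k-1$ has a locally finite open refinement such that each point lies in at most $k$ of its members.

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:VP}}}]
Put $h_p:=f_p+g_p$, and let $s$ and $b^F$ correspond to $r$ in Definition~\ref{def:bump}. By Proposition~\ref{pro:epic} and Lemma~\ref{lem:epic}(3) there are a cover $(U_i)$ of $A$ by relatively open sets and points $a_i\in X$ such that
\begin{equation}\label{eq:cover}
B_s(a_i)\cap\Omega_{h_p}(\beta/4)\ne\varnothing,\quad\forall p\in U_i.
\end{equation}
We will find the sets $F_p$ and an element $b$ of norm at most $L$, in $Y$ or $C_b(P,Y)$ respectively, such that $0\le b\le 1$ and for each $p\in A$
\begin{equation}\label{eq:b}
b_p=1\text{ at some point of }\Omega_{h_p}(\beta/4),\qquad b_p=0\text{ outside }B_r(F_p).
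\end{equation}

In case (I) we may take the cover finite. Then $F_p=F:=\{a_i\}$ and $b:=b^F$ will do.

In case (II) we refine the cover so that it is locally finite and each set $J(p):=\{i:\ p\in U_i\}$ has at most $k$ elements. Put $F_p:=\{a_i:\ i\in J(p)\}$. Choose closed sets $C_i\subset U_i$ that still cover $A$. For $q\in A$ let
$$
I(q):=\{i:\ q\in C_i\},\qquad V_q:=\bigcap_{i\in I(q)}U_i\ \setminus\bigcup_{i\notin I(q)}C_i.
$$
The set $I(q)$ is finite and nonempty. By local finiteness, $V_q$ is a relatively open neighbourhood of $q$ in $A$. By its definition,
\begin{equation}\label{eq:IJ}
I(p)\subset I(q)\subset J(p),\quad\forall p\in V_q.
\end{equation}
The sets $V_q\cup(P\setminus A)$, $q\in A$, form an open cover of $P$. Let $(\psi_q)_{q\in A}$ be a locally finite partition of unity subordinate to it, and define
$$
b_p:=\sum_{q\in A}\psi_q(p)\,b^{\{a_i:\ i\in I(q)\}},\quad p\in P.
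$$
Then $b\in C_b(P,Y)$, its norm is at most $L$, and $0\le b\le1$. Fix $p\in A$ and $i\in I(p)$. By \eqref{eq:IJ}, each bump that enters $b_p$ with positive weight equals $1$ on $B_s(a_i)$ and vanishes outside $B_r(F_p)$. Hence $b_p$ has the same two properties, and \eqref{eq:b} follows from \eqref{eq:cover}.

In both cases put $g':=g-\beta b$. By translation invariance $\rho(g,g')\le L\beta$. If $g''\in B_{\beta/(8N)}(g')$ and $p\in A$, then $f_p+g''_p=h_p-\beta b_p+u$ with $\|u\|_\infty\le\beta/8$. So Lemma~\ref{lem:trap} and \eqref{eq:b} give \eqref{eq:VP}.

Let $Z_r$ be the set of those $g$ for which $\omega_k(f_p+g_p)>r$ for some $p\in A$. We have shown that each ball of radius $(L+1)\beta$ contains a ball of radius $\beta/(8N)$ that misses $Z_r$. Thus $Z_r$ is porous. By Lemma~\ref{lem:omega}, $A\subset P^k_g$ for all $g\notin\bigcup_jZ_{1/j}$.
\end{proof}

It remains to verify Definition~\ref{def:bump} for the standard spaces. The two spaces of Lipschitz functions carry the norm $\|\cdot\|_\infty+\mathrm{Lip}(\cdot)$.

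\begin{lem}\label{lem:standard}
The standard spaces are bump spaces.
\end{lem}
\begin{proof}
For the first two take $s:=r/2$ and
$$
b^F(x):=\min\{1,\max\{0,\,2-2d(x,F)/r\}\}.
$$
For the third, let $\varphi$ be an $\ell$-Lipschitz $C^1$ function with $\varphi(0)=1$ that vanishes outside $B_r(0)$, where $\ell\ge1/r$. Put $s:=1/(2\ell)$. For an even integer $j\ge|F|$ let
$$
v(x):=\Big(\sum_{a\in F}\varphi(x-a)^j\Big)^{1/j}.
$$
By Minkowski's inequality, $v$ is Lipschitz with constant $|F|^{1/j}\ell\le2\ell$. It is $C^1$ where it is positive, it vanishes outside $B_r(F)$, and $v\ge1/2$ on $B_s(F)$. Take $b^F:=\theta\circ v$ for a fixed smooth $\theta:\R\to[0,1]$ which is $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$.
\end{proof}

\section{Multiple minima}\label{sec:ties}

A perturbation that does not depend on $p$ cannot remove all ties between distant minimizers, but it can make them rare. The reason is that, for a fixed parameter, at most one choice of the heights of $k$ bumps makes $k+1$ given regions tie. This is the idea of the isolation lemma of Mulmuley, Vazirani and Vazirani \cite{MVV}. We combine it with the covering argument behind Eilenberg's inequality \cite[2.10.25]{Federer}.

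Throughout this section $\G$ is admissible and contains a bump space $Y$, and $K\subset Q_N$ is nonempty and compact. We denote the Hausdorff measures by $\mathcal H^\gamma$. We treat two cases together, defining in each a number $k$ and a function $\lambda$ on the subsets of $K$.
\begin{itemize}
\item[(M)] A finite Borel measure $m$ on $K$ is given. Then $k:=1$, and $\lambda(D)$ is the infimum of $m(U)$ over the relatively open sets $U\supset D$. By regularity, $\lambda=m$ on Borel sets.
\item[(H)] The family $(f_p+g_p)$ is $\alpha$-H\"older for a dense set of $g\in\G$, and $k\in\N$ and $\gamma\ge k\alpha$ are given with $\mathcal H^\gamma(K)=0$. Then $\lambda(D)$ is the infimum of $\sum_i r_i^{\gamma-k\alpha}$ over the at most countable, possibly empty, covers of $D$ by open balls of $K$ with radii $r_i>0$.
\end{itemize}
In case (H), $\lambda(D)=0$ implies $\mathcal H^{\gamma-k\alpha}(D)=0$ if $\gamma>k\alpha$, and $D=\varnothing$ if $\gamma=k\alpha$. In both cases $\lambda$ is monotone and countably subadditive, and each $D$ with $\lambda(D)<\eta$ lies in a relatively open $U$ with $\lambda(U)<\eta$.

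\begin{prop}\label{pro:ties}
In both cases, $\lambda(K\setminus P^k_g)=0$ for all $g$ in a dense $G_\delta$ subset of $\G$.
\end{prop}

We prove two lemmas first.

\begin{lem}\label{lem:open}
Let the sets $D(g)\subset K$ be such that $\{(p,g):\ p\in D(g)\}$ is closed in $K\times\G$. Then $\{g:\ \lambda(D(g))<\eta\}$ is open for each $\eta>0$.
\end{lem}
\begin{proof}
Take a relatively open $U\supset D(g)$ with $\lambda(U)<\eta$. Since $K\setminus U$ is compact, $D(g')\subset U$ for all $g'$ near $g$.
\end{proof}

\begin{lem}\label{lem:isol}
Let $r>0$ and let $s$ be as in Definition~\ref{def:bump}. Let $T=(a_0,\dots,a_k)$ be points of $X$ at mutual distances greater than $2r$. Put
$$
\Theta_T(g):=\{p\in K:\ d(a_j,\Omega_{f_p+g_p}(\delta))\le s/2\text{ for all $\delta>0$ and all }j\}.
$$
Then $\{g:\ \lambda(\Theta_T(g))<\eta\}$ is open and dense in $\G$ for each $\eta>0$.
\end{lem}
\begin{proof}
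Let $p\in K\setminus\Theta_T(g)$. Then $d(a_j,\Omega_{f_p+g_p}(\eps))>s/2+\eps$ for some $j$ and some small $\eps>0$. Since $K\subset Q_N$, Lemma~\ref{lem:epic}(1) shows that $q\notin\Theta_T(g')$ for all $(q,g')\in K\times\G$ near $(p,g)$. So each $\Theta_T(g)$ is closed, and Lemma~\ref{lem:open} gives the openness.

To prove the density, fix $g$ and put $h_p:=f_p+g_p$. In case (H) we may assume that $(h_p)$ satisfies \eqref{eq:holder} on $K$. For $t\in\R^k$ let $|t|:=\max_j|t_j|$, $t_0:=0$, and
$$
g^t:=g+\sum_{j=1}^kt_jb^{\{a_j\}},\qquad V(p,t):=\inf(f_p+g^t_p).
$$
Then $g^t\to g$ as $t\to0$. Also, $f_p+g^t_p=h_p+t_j$ on $B_s(a_j)$ for $j=0,\dots,k$.

Suppose that $p\in\Theta_T(g^t)$, $q\in\Theta_T(g^{t'})$, $0<\eps\le s/4$, and
\begin{equation}\label{eq:close}
h_p\ge(h_q)_\eps-\eps,\qquad h_q\ge(h_p)_\eps-\eps.
\end{equation}
We claim that
\begin{equation}\label{eq:heights}
|t-t'|\le2\eps.
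\end{equation}
Fix $j\in\{0,\dots,k\}$ and $\delta>0$. There is $x\in B_{3s/4}(a_j)$ with $h_p(x)+t_j\le V(p,t)+\delta$. Since $B_\eps(x)\subset B_s(a_j)$,
$$
V(q,t')\le(h_q)_\eps(x)+t'_j\le h_p(x)+\eps+t'_j\le V(p,t)+t'_j-t_j+\eps+\delta.
$$
Letting $\delta\to0$ and using the symmetry, we get
$$
|V(q,t')-V(p,t)-(t'_j-t_j)|\le\eps,\quad j=0,\dots,k.
$$
Comparing each of these inequalities with the one for $j=0$ gives \eqref{eq:heights}.

Consider case (M). For $p=q$, \eqref{eq:close} holds with every $\eps$. So the closed sets $\Theta_T(g^t)$, $t\in\R$, are pairwise disjoint. All but countably many of them are $m$-null, and the density follows.

Consider case (H). Given $\zeta>0$, cover $K$ by finitely many open balls $O_i$ with radii $r_i$ such that $\sum_i r_i^\gamma<\zeta$. Put $\eps_i:=C(2r_i)^\alpha$. If $\zeta$ is small, all $\eps_i$ are at most $s/4$. Any $p,q\in O_i$ satisfy \eqref{eq:close} with $\eps_i$. By \eqref{eq:heights}, the set of those $t$ for which $\Theta_T(g^t)$ meets $O_i$ lies in a closed cube $R_i$ with side $2\eps_i$. Therefore
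$$
\lambda(\Theta_T(g^t))\le\Lambda(t):=\sum_ir_i^{\gamma-k\alpha}\mathbf 1_{R_i}(t),\qquad\int_{\R^k}\Lambda(t)\,dt\le(2^{1+\alpha}C)^k\zeta.
$$
Given a neighbourhood of $0$ in $\R^k$, we can thus take $\zeta$ so small that $\Lambda(t)<\eta$ at some point $t$ of this neighbourhood.
\end{proof}

If $X$ is not separable, countably many tuples $T$ need not suffice. Theorem~\ref{thm:VP} shows that locally in $\G$ finitely many do.

\begin{proof}[\textbf{\emph{Proof of Proposition~\ref{pro:ties}}}]
For $r,\eta>0$ put
$$
D_r(g):=\{p\in K:\ \omega_k(f_p+g_p)\ge4r\},\qquad G_{r,\eta}:=\{g:\ \lambda(D_r(g))<\eta\}.
$$
The set $G_{r,\eta}$ is open by Lemmas~\ref{lem:epic}(2) and~\ref{lem:open}. We show that it is dense.

Let $s$ correspond to $r$. Apply case (I) of Theorem~\ref{thm:VP} with $s/2$ in place of $r$ and with small $\beta$. Inside any nonempty open subset of $\G$ it gives a nonempty open set $O$, together with a finite $F\subset X$, such that
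$$
\Omega_{f_p+g_p}(\beta/4)\subset B_{s/2}(F),\quad\forall p\in K,\ \forall g\in O.
$$
Let $g\in O$ and $p\in D_r(g)$. Denote by $F'$ the set of those $a\in F$ for which $d(a,\Omega_{f_p+g_p}(\delta))\le s/2$ for all $\delta>0$. Since $F$ is finite, $\Omega_{f_p+g_p}(\delta)\subset B_{s/2}(F')$ for small $\delta$. Let $F''$ be a maximal subset of $F'$ whose points are at mutual distances greater than $2r$. Then $\Omega_{f_p+g_p}(\delta)\subset B_{3r}(F'')$, and $p\in D_r(g)$ forces $|F''|\ge k+1$. Thus
$$
D_r(g)\subset\bigcup_T\Theta_T(g),\quad\forall g\in O,
$$
where $T$ runs over the finitely many $(k+1)$-tuples in $F$ with mutual distances greater than $2r$. Intersecting finitely many open dense sets from Lemma~\ref{lem:isol}, we find $g\in O$ with $\sum_T\lambda(\Theta_T(g))<\eta$. So $G_{r,\eta}$ is dense.

If $g$ belongs to the dense $G_\delta$ set $\bigcap_{i,j}G_{1/i,1/j}$, then $\lambda(D_{1/i}(g))=0$ for all $i$. By Lemma~\ref{lem:omega} these sets cover $K\setminus P^k_g$.
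\end{proof}

\section{Proof of the main result}\label{sec:mpr}

We use the following classical facts about the covering dimension of metric spaces, see \cite[Chapter~7]{Eng} and \cite[Chapters~II and~III]{Nagata}.
\begin{itemize}
\item[(D1)] The dimension is monotone, and $\dim(A\cup B)\le\dim A+\dim B+1$. A countable union of closed sets of dimension at most $n$ has dimension at most $n$.
\item[(D2)] For $n\ge0$, $\dim A\le n$ if and only if $A$ has a $\sigma$-locally finite base whose members have boundaries of dimension at most $n-1$.
\item[(D3)] For $n\ge1$, $\dim A\ge n$ if and only if some bounded continuous $\varphi:A\to\R^n$ has a \emph{stable zero}. This means that for some $\eps>0$ each continuous $\psi:A\to\R^n$ with $|\psi-\varphi|\le\eps$ on $A$ has a zero.
\end{itemize}

\begin{lem}\label{lem:dim}
Let $\dim P\le n$ and $1\le k\le n+1$. Then there is an $F_\sigma$ set $Z\subset P$ such that $\dim Z\le k-1$ and $\dim(P\setminus Z)\le n-k$.
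\end{lem}
\begin{proof}
Put $Z_n:=P$. Given an $F_\sigma$ set $Z_j$ with $\dim Z_j\le j$, where $j\ge1$, take a base of $Z_j$ as in (D2). Let $Z_{j-1}$ be the union of the boundaries in $Z_j$ of its members. A locally finite union of closed sets of dimension at most $j-1$ is closed and has dimension at most $j-1$ \cite[Section~7.2]{Eng}. So $Z_{j-1}$ is $F_\sigma$, and $\dim Z_{j-1}\le j-1$ by (D1). The base induces a base of closed and open sets on $Z_j\setminus Z_{j-1}$, so this set has dimension at most $0$ by (D2).

Take $Z:=Z_{k-1}$. Its complement is a union of $n-k+1$ sets of dimension at most $0$, and (D1) applies.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:main}}}]
The last paragraph of the theorem is Proposition~\ref{pro:epic}. Since $\G$ is complete and $\sigma$-porous sets are meagre, we can treat (a)--(e) separately.

Write $K$ as a countable union of compact sets $K_i$, each lying in some $Q_N$. Case (I) of Theorem~\ref{thm:VP}, applied to each $K_i$, gives (a) outside a $\sigma$-porous set.

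For (b), replace $m$ by a finite measure with the same null sets, and apply case (M) of Proposition~\ref{pro:ties} to each $K_i$.

For (c), fix $k$ and note that $\mathcal H^\gamma(K_i)=0$ for all $\gamma>\dH K$. If $k\alpha>\dH K$, then case (H) with $\gamma=k\alpha$ gives $K\subset P^k_g$ for generic $g$. Otherwise we use case (H) with $\gamma=\dH K+1/j$ for all $j\in\N$. For generic $g$ it gives $\mathcal H^{\gamma-k\alpha}(K\setminus P^k_g)=0$ for all these $\gamma$, which proves the bound.

Now let $\G$ contain $C_b(P,Y)$. Each $F_\sigma$ set $W\subset P$ is a countable union of closed sets, each lying in some $Q_N$. So case (II) of Theorem~\ref{thm:VP} shows that
\begin{equation}\label{eq:Fsigma}
\{g:\ W\not\subset P^k_g\}\text{ is $\sigma$-porous if $k=\infty$ or }\dim W\le k-1.
\end{equation}
We apply this to $W=P$ with $k=\infty$, and to each $W_k$. We also apply it with $k=1$ to a maximal $1/j$-separated subset of $P$, for each $j\in\N$. These last sets are closed and discrete, hence zero-dimensional, and their union is dense. This proves (d). Finally, (e) follows from \eqref{eq:Fsigma} for the sets given by Lemma~\ref{lem:dim}.
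\end{proof}

\begin{proof}[\textbf{\emph{Proof of Corollary~\ref{cor:fixed}}}]
We use Theorem~\ref{thm:main} with $\G=Y$. We may assume that $W$ is dense, that $m$ is finite and, after adding point masses, that each point of $W$ is an atom of $m$. A finite Borel measure on a complete separable metric space is concentrated on a $\sigma$-compact set $K$. So (1) follows from (b). Part (2) follows from (a) with $K=P$.

Part (3) follows from (c) with $K=\R^n$, once its density assumption is checked. Lipschitz functions are dense in each standard space; in $BUC(X)$ one uses infimal convolutions with large multiples of the metric. If $y$ is $\ell$-Lipschitz and $f_q\ge(f_p)_\eps-\eps$, then
$$
(f_p+y)_{(1+\ell)\eps}\le(f_p+y)_\eps\le(f_p)_\eps+y+\ell\eps\le f_q+y+(1+\ell)\eps.
$$
Hence adding $y$ preserves the H\"older property.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Proposition~\ref{pro:sharp}}}]
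In all three parts $X$ has the discrete metric and $p\mapsto f_p$ is continuous for $\|\cdot\|_\infty$, so \eqref{eq:c1} and \eqref{eq:c2} hold.

(1) By the theorem of Kechris and Saint Raymond \cite[21.23]{Kechris}, such a set $K$ contains a set which is closed in $P$ and homeomorphic to $\N^\N$. Map this set continuously onto $c_0$. By Dugundji's extension theorem, the map extends to a continuous map $p\mapsto f_p$ from $P$ to $c_0$. Let $g:\N\to\R$ be bounded, and put $l:=\liminf_j g(j)$. The sequence $\max\{l-g(j),0\}+1/j$ tends to $0$, so it equals $f_p$ for some $p\in K$. Then $f_p(j)+g(j)=\max\{l,g(j)\}+1/j$, and the infimum $l$ of this sequence is not attained.

(2) Let $\Delta:=(\{0,1\}^k)^\N$, where two sequences that first differ at the $i$-th place are at distance $2^{-i/\alpha}$. The map $\pi(c):=\sum_i2^{-i}c_i$ is $\alpha$-H\"older from $\Delta$ onto $[0,1]^k$. Take a nonempty compact metric space $Z$ with $\dH Z=\gamma-k\alpha$, and let $P:=\Delta\times Z$ with the maximum metric. For each $i$, $\Delta$ is a union of $2^{ki}$ sets of diameter less than $2^{-i/\alpha}$. Hence $\dH P\le k\alpha+\dH Z=\gamma$.

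For $p=(c,z)$ put $f_p(0):=0$ and $f_p(j):=2\pi_j(c)-1$, $j=1,\dots,k$. Given $g:X\to[-\frac12,\frac12]$, choose $c$ with $2\pi_j(c)-1=g(0)-g(j)$ for all $j\ge1$. For $p\in\{c\}\times Z$ the function $f_p+g$ is constant, so $p\notin P^k_g$. This gives the lower bound. By Theorem~\ref{thm:main}(c), the lower bound in turn forces $\dH P\ge\gamma$.

(3) By (D1) some closed set $A\subset W$ has dimension at least $n$. Take $\varphi:A\to\R^n$ from (D3), scaled so that $\eps=1$, and extend it continuously to $P$. Put $f_p(0):=0$ and $f_p(j):=\varphi_j(p)$, $j=1,\dots,k$. Given $g$, let
$$
\psi_j:=\varphi_j+g(\cdot,j)-g(\cdot,0),\quad j=1,\dots,k,
$$
and let $Z$ be the set of common zeros of these functions in $A$. It is closed, and $Z\subset W\setminus P^k_g$.

If $k=n$, then $Z\ne\varnothing$ by the choice of $\varphi$. Let $k<n$ and suppose that $\dim Z<n-k$. By (D3), the restriction of $(\varphi_{k+1},\dots,\varphi_n)$ to $Z$ lies within distance $1$ of a continuous map without zeros. Extending the difference by Tietze's theorem, we get continuous $\psi_{k+1},\dots,\psi_n$ on $A$ with $|\psi_j-\varphi_j|\le1$ and with no common zero in $Z$. Then $(\psi_1,\dots,\psi_n)$ has no zero in $A$, contrary to the choice of $\varphi$.
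\end{proof}

\section{On Ste\v{c}kin theory}\label{sec:stech}

The cone of seminorms contains no bump space, so Theorem~\ref{thm:stech} needs a separate argument. The part of $b^F$ is now played by the distance to a finite dimensional subspace. The distance to a line was used for a single point in \cite[Lemma~5.2]{TZ}.

We take $X=M$ with the metric of $\|\cdot\|$, and write $h_{p,\nu}(x):=\nu(p-x)$ for $p\in E$ and $\nu\in\mathcal N_0$.

\begin{lem}\label{lem:st-cont}
Let $p_n\to p$ in $E$, $\nu_n\to\nu$ in $\mathcal N_0$, $0\le\delta_n\to0$ and $x_n\in\Omega_{h_{p_n,\nu_n}}(\delta_n)$. Then $(x_n)$ is a minimizing sequence for $h_{p,\nu}$.
\end{lem}
\begin{proof}
For each $x\in M$ we have $\nu_n(p_n-x_n)\le\nu_n(p_n-x)+\delta_n\to\nu(p-x)$. There is $a>0$ with $\nu_n\ge a\|\cdot\|$ for all large $n$, so $(x_n)$ is bounded. Hence $\nu_n(p_n-x_n)-\nu(p-x_n)\to0$, and $\limsup\nu(p-x_n)\le\nu(p-x)$.
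\end{proof}

It follows that for all $p$, $\nu$ and $\eps>0$ there is $\delta>0$ such that
\begin{equation}\label{eq:st-usc}
\Omega_{h_{q,\nu'}}(\delta)\subset\Omega_{h_{p,\nu}}(\eps)\quad\text{whenever }\|q-p\|\le\delta\text{ and }\rho(\nu',\nu)\le\delta.
\end{equation}
So $\omega_k(h_{p,\nu})$ is upper semicontinuous in $(p,\nu)$. Therefore, for compact $K\subset E$ and $r>0$, the set
$$
O_k(K,r):=\{\nu\in\mathcal N_0:\ \omega_k(h_{p,\nu})<r\text{ for all }p\in K\}
$$
is open.

\begin{lem}\label{lem:st-exist}
The set $O_\infty(K,r)$ is dense in $\mathcal N_0$.
\end{lem}
\begin{proof}
Fix $\nu\in\mathcal N_0$, $\eps\in(0,1]$ and $\eta\in(0,\eps r/10)$. By compactness there is a finite $F\subset M$ which meets $\Omega_{h_{p,\nu}}(\eta)$ for each $p\in K$. Let $Z$ be the linear span of $F$ and a finite $\eta$-net of $K$. Put
$$
\nu':=\nu+\eps\,d(\cdot,Z),
$$
so that $\nu'\in\mathcal N_0$ and $\rho(\nu,\nu')\le\eps$.

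Let $p\in K$. For $a\in F$ we have $d(p-a,Z)=d(p,Z)\le\eta$, hence $\inf h_{p,\nu'}\le\inf h_{p,\nu}+2\eta$. So each $x\in\Omega_{h_{p,\nu'}}(\eta)$ satisfies $\eps\,d(p-x,Z)\le3\eta$, and therefore $d(x,Z)\le4\eta/\eps$. The set $\Omega_{h_{p,\nu'}}(\eta)$ is bounded and $Z$ is finite dimensional. Thus this set is covered by finitely many balls of radius $5\eta/\eps$ in $E$, and so by finitely many balls of radius $10\eta/\eps<r$ with centers in $M$.
\end{proof}

\begin{lem}\label{lem:st-unique}
If $M$ is convex, then $O_1(K,r)$ is dense in $\mathcal N_0$.
\end{lem}
\begin{proof}
By Lemmas~\ref{lem:st-exist} and~\ref{lem:omega} and the Baire theorem, it is enough to approximate a norm $\nu$ for which $h_{p,\nu}$ is $\infty$-well-posed for all $p\in K$. By Lemma~\ref{lem:st-cont} the set $\bigcup_{p\in K}S(h_{p,\nu})$ is then compact. Together with $K$ it spans a separable subspace $E_0$. Take functionals $x_j^*$ in the unit ball of $E^*$ that separate the points of $E_0$, and put
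$$
\sigma(x):=\Big(\sum_{j\ge1}2^{-j}x_j^*(x)^2\Big)^{1/2}.
$$
This is a seminorm on $E$ with $\sigma\le\|\cdot\|$, and on $E_0$ it is an inner product norm. We claim that $\nu+t\sigma\in O_1(K,r)$ for all small $t>0$.

Otherwise there are $t_n\searrow0$, $p_n\to p$ in $K$ and, with $\nu_n:=\nu+t_n\sigma$, points
$$
x_n,y_n\in\Omega_{h_{p_n,\nu_n}}(t_n^2),\qquad\|x_n-y_n\|>r/2.
$$
By Lemma~\ref{lem:st-cont} both sequences are minimizing for $h_{p,\nu}$. So we may assume that they converge to distinct points $x,y\in S(h_{p,\nu})$. Put $u_n:=p_n-x_n$ and $v_n:=p_n-y_n$. Since $(x_n+y_n)/2\in M$,
$$
\nu_n(u_n)+\nu_n(v_n)-\nu_n(u_n+v_n)\le2t_n^2.
$$
The triangle inequality for $\nu$ now gives $\sigma(u_n)+\sigma(v_n)-\sigma(u_n+v_n)\le2t_n$. In the limit, the vectors $u:=p-x$ and $v:=p-y$ of $E_0$ satisfy $\sigma(u+v)=\sigma(u)+\sigma(v)$. So one of them is a nonnegative multiple of the other. As $\nu(u)=\nu(v)$, we get $u=v$, which contradicts $x\ne y$.
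\end{proof}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:stech}}}]
Write $K=\bigcup_iK_i$ with $K_i$ compact. Let $k=1$ if $M$ is convex, and $k=\infty$ otherwise. By Lemmas~\ref{lem:st-exist} and~\ref{lem:st-unique}, $\bigcap_{i,j}O_k(K_i,1/j)$ is a dense $G_\delta$ subset of $\mathcal N_0$. For $\nu$ in this set let
$$
V:=\{p\in E:\ \omega_k(h_{p,\nu})=0\}.
$$
This set contains $K$, and it is $G_\delta$ by upper semicontinuity. By Lemma~\ref{lem:omega} the problem is $k$-well-posed for each $p\in V$. For $k=1$, the continuity of the metric projection on $V$ follows from \eqref{eq:st-usc} and \eqref{eq:shrink}.
\end{proof}

\end{document}
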